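# Minimax Regret of Finite Continuum-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the problem of sequentially choosing $T$ out of $N$ arms when no arm can be pulled twice and the mean reward is an unknown $\beta$-Hölder function of a $d$-dimensional covariate. The optimal regret was previously known only for $\beta=d=1$, and only up to logarithmic factors. Under the usual margin condition, the minimax regret is determined here up to a constant factor for all $\beta>0$, $d\ge1$ and $T\le N/2$. It is of order
$$\min\Big\{T^{\frac{\beta+d-\kappa}{2\beta+d-\kappa}},\;N^{\frac{\beta+d-\kappa}{3\beta+d-\kappa}}\Big\},\qquad \kappa=\min\{\beta,1\}.$$
If $d\ge2$ and the mean reward on the boundary of the domain stays away from the selection threshold, the same formula holds with $\kappa=\min\{\beta,2\}$. Both rates are attained by a polynomial time algorithm that refines the pool simultaneously in space and in estimated value.

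## 1 Introduction

Suppose we are given a pool of $N$ arms whose observed covariates $x_1,\dots,x_N$ are independent and uniform on $\mathcal X=[0,1]^d$. Pulling arm $i$ yields the reward
$$y_i=f(x_i)+\eta_i\in[0,1],$$
where $f:\mathcal X\to[0,1]$ is unknown and, given the covariates, the $\eta_i$ are independent and centered. A policy makes $T\le N/2$ adaptive pulls and *may not pull an arm twice*. If $P$ is the set of pulled arms, the regret is
$$R_T=\max_{|S|=T}\sum_{i\in S}f(x_i)-\sum_{i\in P}f(x_i).$$
This is the finite continuum-armed bandit of Gaucher (2020). It is a nonparametric model of active search, covering tasks such as screening a library of compounds or allocating a scarce resource among individuals.

In an ordinary bandit problem the learner must find the maximum of $f$. Here the best arms get used up, and the learner must find the superlevel set of $f$ that has volume $T/N$. The threshold defining this set is unknown. Observations above the threshold are free, while those below it incur regret. We determine the optimal regret for every smoothness, dimension and budget.

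### 1.1 Related Work

Gaucher (2020) introduced the model under a weak Lipschitz condition and a linear margin condition. For $d=1$ and $T$ proportional to $N$, that paper proves an upper bound $O(T^{1/3}\log^{4/3}T)$ and a lower bound $\Omega(T^{1/3})$. It also describes a transition to $\sqrt T$ regret for small budgets, and extends the upper bound to $\tilde O(T^{d/(d+2)})$ in dimension $d$. To our knowledge, the logarithmic gap, the lower bound for $d\ge2$, and the rate for any other smoothness have remained open.

Garnett et al. (2012) and Jiang et al. (2017) studied active search as a Bayesian planning problem. Vanchinathan et al. (2015) and Xu et al. (2022) bounded its regret through information measures in kernel and parametric models. Their bounds are at least of order $\sqrt T$.

When actions can be repeated, higher smoothness is well understood. See Liu et al. (2021) for continuum-armed bandits, Perchet and Rigollet (2013) and Hu et al. (2022) for contextual bandits, and Minsker (2012) and Locatelli et al. (2017) for active classification.

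We use several existing techniques. Optimistic refinement of nested partitions follows Bubeck et al. (2011) and Munos (2011). Counting evaluations depth by depth over the cells near a threshold was used for level set estimation by Shekhar and Javidi (2019). Confidence levels that relax near the target resolution appear in Audibert and Bubeck (2009) and Perchet and Rigollet (2013). Barycentric spanners are due to Awerbuch and Kleinberg (2008), and extracting them repeatedly is analogous to the coreset peeling of Agarwal et al. (2008).

### 1.2 Contributions

Existing methods face two obstacles. Polynomial regression near the threshold must work on thin, irregular sets of arms without repeated measurements. In addition, the free observations must be exploited where they help, and the lower bound must identify where they do not. Our contributions are as follows.

- We give an algorithm and a regret bound without logarithmic factors for all $\beta$, $d$ and $T\le N/2$ (Theorem 1).
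- We show that when the threshold is not approached on the boundary of $\mathcal X$ and $d\ge 2$, the algorithm attains a polynomially smaller regret for every $\beta>1$ (Theorem 2).
- We prove that both bounds are optimal up to constants (Theorem 3).

For $T$ proportional to $N$, the minimax regret is $\Theta(N^a)$ with the following exponent $a$.

| Smoothness | General case | Threshold away from the boundary, $d\ge2$ |
|---|---|---|
| $\beta\le1$ | $\frac{d}{2\beta+d}$ | $\frac{d}{2\beta+d}$ |
| $1<\beta\le2$ | $\frac{\beta+d-1}{3\beta+d-1}$ | $\frac{d}{2\beta+d}$ |
| $\beta>2$ | $\frac{\beta+d-1}{3\beta+d-1}$ | $\frac{\beta+d-2}{3\beta+d-2}$ |

## 2 Preliminaries

We write $\mathrm{vol}$ for Lebesgue measure on $\mathcal X$ and set $p=T/N$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants depending only on $\beta$, $d$ and the parameters $L,Q$ introduced below. The letter $c$ denotes a positive constant of the same kind, which may change between occurrences.

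**Definition 1.** Let $\ell=\lceil\beta\rceil-1$. A function is *$(\beta,L)$-Hölder* if its partial derivatives of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are Hölder continuous with exponent $\beta-\ell$ and constant $L$.

On a set of diameter $O(h)$, such a function is within $O(h^\beta)$ of a Taylor polynomial of degree $\ell$. Let $\phi(x)\in\mathbb R^q$ be the vector of all monomials of degree at most $\ell$.

**Definition 2.** A *spanner* of a nonempty set $S$ of arms is a subset $S'\subset S$ with linearly independent feature vectors such that every arm of $S$, with covariate $x$, satisfies
$$\phi(x)=\sum_{i\in S'}a_i(x)\phi(x_i),\qquad |a_i(x)|\le2 .$$

A spanner has at most $q$ elements. One always exists, since by Cramer's rule a basis of maximal volume has coefficients bounded by 1. With the factor 2, a spanner can be computed in polynomial time (Awerbuch and Kleinberg, 2008).

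**Definition 3.** For $r\in\{1,2\}$ with $r\le d$, let
$$D_r=\frac{d-\min\{\beta,r\}}{\beta},\qquad \varepsilon_r^*=\max\Big\{T^{-\frac1{2+D_r}},\,N^{-\frac1{3+D_r}}\Big\},$$
$$\Psi_r=\min\Big\{T^{\frac{1+D_r}{2+D_r}},\,N^{\frac{1+D_r}{3+D_r}}\Big\}.$$

We have $D_r\ge0$ and
$$\min\{T,N\varepsilon_r^*\}=(\varepsilon_r^*)^{-2-D_r},\qquad \Psi_r=(\varepsilon_r^*)^{-1-D_r}.\tag{1}$$

## 3 Main Results

Section 3.1 lists the assumptions and Section 3.2 describes the algorithm informally. Section 3.3 specifies it and gives the upper bounds, and Section 3.4 gives the lower bounds.

### 3.1 Assumptions

- **A1.** The function $f$ is $(\beta,L)$-Hölder.
- **A2.** There is a threshold $\tau$ with $\mathrm{vol}\{f\ge\tau\}=p$ and $\mathrm{vol}\{|f-\tau|\le t\}\le Qt$ for all $t>0$.
- **A3.** We have $|f(x)-\tau|\ge1/Q$ for all $x\in\partial\mathcal X$.

Let $\mathcal F_1$ be the class of functions satisfying A1 and A2. For $d\ge2$, let $\mathcal F_2$ be the subclass that also satisfies A3.

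**Remark 1.** A2 is the margin condition of Gaucher (2020). It holds for every budget if $f(x_1)$ has a density bounded by $Q/2$. The algorithm is given $\beta$ and $L$, but neither $\tau$ nor $Q$.

### 3.2 General Outline

- Every unpulled arm carries a *level*, which records how accurately its mean has been estimated, and an optimistic *index*.
- Arms with the same level, index and spatial cell form a *group*. A group is typically a thin slice of a cell on which $f$ is nearly constant.
- At each step we select a group of largest index and estimate $f$ on it in one of two ways:
  - If a nearby cell already contains enough well spread observations, we extrapolate from them and pull nothing.
  - Otherwise, we pull several disjoint spanners of the group itself.
- The arms left in the group receive new indices and move to the next level.

Disjoint spanners replace repeated measurements. They keep the pulls inside the slice, and their accuracy does not depend on its shape. Extrapolation becomes available because arms with large means tend to be pulled first.

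### 3.3 Algorithm for finite continuum-armed bandits

For $j\ge0$, let $\varepsilon_j=2^{-j}$. The *level-$j$ cells* are the dyadic cubes of side $h_j=2^{-\lceil j/\beta\rceil}$ that partition $\mathcal X$. These partitions are nested, and $h_j^\beta\asymp\varepsilon_j$.

> **Algorithm 1**
>
> **Input:** the covariates, $T$, $\beta$, $L$, and a resolution $\rho\in(0,1]$.
>
> **Initialize** every arm with level $0$ and index $1$.
>
> **Repeat** the following, stopping as soon as $T$ arms have been pulled.
>
> 1. Select a nonempty group with the largest index $U$. Break ties by the smallest level $j$, and then by a fixed order on the cells. Let $\mathcal C$ be its cell.
> 2. If one of the level-$j$ cells $\mathcal C\pm(d+1)h_je_k$, $1\le k\le d$, is ready, compute $\hat f$ by *extrapolation* from the first such cell. Otherwise compute $\hat f$ by *peeling*.
> 3. Give each unpulled arm $i$ of the group the level $j+1$ and the index $\min\big\{U,\ \varepsilon_j\big(\lceil \hat f(x_i)/\varepsilon_j\rceil+B\big)\big\}$.

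Here $e_k$ is the $k$th coordinate vector. The remaining terms are defined next. The constant $A$, the integer $B$ and the boxes are fixed in Appendix A.1.

- **Sample sizes.** Let $\Lambda(\varepsilon)=\log(e+\varepsilon/\rho)$ and $m_j=\lceil A\varepsilon_j^{-2}\Lambda(\varepsilon_j)\rceil$.
- **Peeling.** Compute a spanner of the group, pull its arms, and remove them from the group. Do this $m_j$ times, or until the group is empty. If the spanners are $S_1,\dots,S_{m_j}$, a surviving arm with covariate $x$ receives the estimate
$$\hat f(x)=\frac1{m_j}\sum_{l=1}^{m_j}\sum_{i\in S_l}a_i(x)y_i .$$
- **Extrapolation.** Each cell contains $q$ disjoint boxes, obtained by rescaling a fixed configuration in the unit cube. A level-$j$ cell is *ready* once each of its boxes contains $m_j$ pulled arms. Then $\hat f$ is the polynomial of degree at most $\ell$ whose average over the first $m_j$ arms pulled in each box equals their average reward.

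For the analysis, we let the algorithm continue beyond $T$ pulls. Once $m_j>N$, no level-$j$ cell is ready and peeling exhausts the group, so every arm is eventually pulled. Let $U_i$ be the index of arm $i$ when it is pulled. For a selected group $G$, let $\mathrm{err}(G)$ be the largest value of $|\hat f-f|$ over its surviving arms, or zero if there are none.

**Lemma 1.** *Under A1, the following hold conditionally on the covariates.*

1. *No triple $(U,j,\mathcal C)$ is selected twice, and arms are pulled in non-increasing order of $U_i$.*
2. *Fix a level $j$ and a level-$j$ cell. Let $\mathcal G$ be a collection of selected level-$j$ groups in this cell, where membership in $\mathcal G$ is determined at the time of selection. For $t\ge1$,*
$$\mathbb P\big(\exists G\in\mathcal G:\ \mathrm{err}(G)\ge(B-1+t)\varepsilon_j\big)\le(1+\mathbb E|\mathcal G|)\,e^{-4t^2\Lambda(\varepsilon_j)}.$$
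3. *For every arm $i$ and every $u>0$, we have $\mathbb P\big(U_i\le f(x_i)-u\big)\lesssim(\rho/u)^4$.*

*Proof.*

1. Order the keys $(-U,j)$ lexicographically. The algorithm selects a smallest key, and step 3 strictly increases the key of every arm that it moves. Hence the selected keys are non-decreasing, and no arm can acquire a key that has already been selected.
2. This is proved in Appendix A.1.
3. The initial index is at least $f(x_i)$. So if $U_i\le f(x_i)-u$, then at some level $j$ the group containing $i$ had error at least $B\varepsilon_j+u$. Apply part 2 with $|\mathcal G|\le1$ and $t=1+u/\varepsilon_j$. Since $\Lambda\ge1$, the probability is at most
$$2\sum_j\Big(\frac{\rho}{\varepsilon_j}\Big)^4e^{-4(u/\varepsilon_j)^2}=2\Big(\frac\rho u\Big)^4\sum_j\Big(\frac u{\varepsilon_j}\Big)^4e^{-4(u/\varepsilon_j)^2}\lesssim\Big(\frac\rho u\Big)^4.\qquad\square$$

The lemma allows many indices to fall slightly below the true means. We never require all confidence bounds to hold simultaneously, and this is how the logarithmic factor is avoided.

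**Theorem 1.** *For every $f\in\mathcal F_1$, Algorithm 1 with $\rho\le\varepsilon_1^*$ satisfies*
$$\mathbb E R_T\lesssim\Psi_1\log(e+\varepsilon_1^*/\rho).$$
*In particular, $\rho=\varepsilon_1^*$ gives $\mathbb ER_T\lesssim\Psi_1$.*

*Proof Outline.* Match each wrongly pulled arm with a wrongly omitted one. If their means differ by about $\varepsilon$, then either the omitted arm was underestimated or the pulled arm was overestimated by about $\varepsilon$. Lemma 1 controls the first case. For the second, we show that each cell contributes $O(1)$ groups near the threshold in expectation. At resolution $\varepsilon$ there are $O(\varepsilon^{-D_1})$ such cells, and each group uses $O(\varepsilon^{-2}\Lambda(\varepsilon))$ pulls. The sum over scales is dominated by $\varepsilon=\varepsilon_1^*$. The full proof is in Appendix A.2. $\square$

**Implementation.** An arm passes through $O(\log N)$ levels, and at most $T$ spanners are computed. For fixed $\beta$ and $d$, the running time is therefore polynomial in $N$.

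#### 3.3.1 Tighter bounds away from the boundary

For $\beta>1$, the proof of Theorem 1 pays for every cell near the level set. In the interior of $\mathcal X$, however, a cell with a large gradient has a region of good arms beside it. These arms are pulled first and supply the required information for free.

**Theorem 2.** *Let $d\ge2$. For every $f\in\mathcal F_2$, Algorithm 1 with $\rho\le\varepsilon_2^*$ satisfies*
$$\mathbb E R_T\lesssim\Psi_2\log(e+\varepsilon_2^*/\rho).$$
*In particular, $\rho=\varepsilon_2^*$ gives $\mathbb ER_T\lesssim\Psi_2$.*

*Proof Outline.* In a cell with a large gradient, peeling is unlikely because the cell uphill is already ready. In the remaining cells of side $h$, the function varies by $O(h^{\min\{\beta,2\}})$, so A2 permits far fewer of them. The full proof is in Appendix A.3. $\square$

**Remark 2.** The choice $\rho=N^{-1/3}$ is admissible in both theorems for every $T$. It gives a single ordering of the pool that attains both rates up to a factor $\log N$, without knowledge of the budget or of whether A3 holds.

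### 3.4 Lower bounds

**Theorem 3.** *Let $r\in\{1,2\}$ and $d\ge r$. Suppose that $L$, $Q$ and $T$ exceed constants depending only on $\beta$ and $d$, and that $N\ge2T$. Then for every policy, possibly randomized, there is an $f\in\mathcal F_r$ such that, with Bernoulli rewards,*
$$\mathbb ER_T\gtrsim\Psi_r .$$

*Proof Outline.* One part of the domain is a reservoir of arms that fixes the threshold. A separate part lies just below the threshold and may hide bumps rising above it. When no bump is present, every informative pull incurs regret. For $\beta\le r$, this second part is a plateau. For $\beta>r$, it is a neighborhood of a face of the cube ($r=1$) or of a ridge of codimension two ($r=2$). The full proof is in Appendix A.4. $\square$

**Comparison with existing results.**

- For Lipschitz functions and $d=1$, the minimax regret is $\Theta(\min\{\sqrt T,N^{1/3}\})$. For $T\asymp N$ and general $d$, it is $\Theta(N^{d/(d+2)})$. This removes the logarithmic factors from the rates of Gaucher (2020) and proves optimality in every dimension. The upper bounds in that paper hold with high probability under a weaker, localized Lipschitz condition, whereas ours hold in expectation under A1.
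- With a linear margin condition and regular decision regions, smooth contextual bandits have regret exponent $d/(2\beta+d)$, which tends to zero as $\beta$ grows (Hu et al., 2022). For $T\asymp N$, our exponents agree with it exactly when $\beta\le r$. Beyond that point they are strictly larger, and they never fall below $1/3$.

## 4 Conclusion and Future Work

We determined the minimax regret of finite continuum-armed bandits over Hölder classes up to constant factors. The rate is governed by the places where the mean reward comes close to the threshold with no better arms nearby. These occur along the boundary of the domain and along ridges, which explains the changes of regime at $\beta=1$ and $\beta=2$.

Our results assume known smoothness and a linear margin condition. The cost of adapting to $\beta$ and the rates under other margin exponents remain open. We also did not treat budgets close to $N$, where the task becomes one of choosing a few arms to leave out.

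## Appendix A

### A.1 Details of Algorithm 1

We fix the boxes and the constants, and prove part 2 of Lemma 1. All probabilities here are conditional on the covariates, and $m=m_j$.

**Choice of the boxes.** Choose $q$ points in the open unit cube whose feature vectors form an invertible matrix. Surround them by disjoint closed cubes of equal size inside the open unit cube. By continuity, the cubes can be taken so small that every matrix whose $l$th row lies in the convex hull of $\phi(\text{cube } l)$ is invertible, with a uniformly bounded inverse. The boxes of a cell are the rescaled copies of these cubes. In particular, the extrapolating polynomial exists and is unique.

**Error of extrapolation.** For a given box, let $\zeta$ be $1/m$ times the sum of the noise variables of the first $m$ arms pulled in it, or of all its arms if there are fewer. Each arm is chosen before its reward is seen. The Azuma–Hoeffding inequality therefore gives $\mathbb P(|\zeta|\ge v)\le2e^{-2mv^2}$.

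Suppose a group in $\mathcal C$ uses the ready cell $\mathcal C'$. Let $g$ be a Taylor polynomial within $O(\varepsilon_j)$ of $f$ on $\mathcal C\cup\mathcal C'$. In each box of $\mathcal C'$, the average of $\hat f-g$ over the $m$ arms used is $\zeta+O(\varepsilon_j)$. By the choice of boxes, these averages control the coefficients of $\hat f-g$ in the rescaled coordinates of $\mathcal C'$. The cell $\mathcal C$ is bounded in those coordinates, so
$$\sup_{\mathcal C}|\hat f-f|\le C_1\varepsilon_j+C_2\max|\zeta| .\tag{2}$$
The maximum is over the at most $2dq$ boxes available to $\mathcal C$. The same variables serve all level-$j$ groups in $\mathcal C$.

**Error of peeling.** Each spanner reproduces polynomials of degree $\ell$ at the surviving arms, with coefficients whose absolute values sum to at most $2q$. After enlarging $C_1$, we obtain
$$|\hat f(x)-f(x)|\le C_1\varepsilon_j+|\xi(x)|,\qquad \xi(x)=\frac1m\sum_l\sum_{i\in S_l}a_i(x)\eta_i .$$
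All the spanners are determined when the group is selected, and they consist of distinct unpulled arms. Conditionally on the history, Hoeffding's inequality gives $\mathbb P(|\xi(x)|\ge v)\le2e^{-mv^2/(2q)}$.

On the span of the survivors' feature vectors, $\xi(x)$ is linear in $\phi(x)$. The maximum of $|\xi|$ over all survivors is thus at most $2q$ times its maximum over a spanner of the survivors. Hence
$$\mathbb P\big(\mathrm{err}(G)\ge C_1\varepsilon_j+v\mid\text{history}\big)\le2q\,e^{-mv^2/(8q^3)}.\tag{3}$$

**Choice of $A$ and $B$.** Let $B=\lceil C_1\rceil+1$ and $v=t\varepsilon_j$. Since $t^2\Lambda(\varepsilon_j)\ge1$, we can choose $A\ge1$ so large that both $4dq\,e^{-2mv^2/C_2^2}$ and the right side of (3) are at most $e^{-4t^2\Lambda(\varepsilon_j)}$. By (2), all extrapolated groups together contribute one such term. Summing (3) over the peeled groups of $\mathcal G$ contributes at most $\mathbb E|\mathcal G|$ such terms, because membership is determined before their rewards are seen. This proves part 2 of Lemma 1. $\square$

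### A.2 Proof of Theorem 1

For $\varepsilon\in[\rho,1]$, define the band $\mathcal B_\varepsilon=\{x:|f(x)-\tau|\le4\varepsilon\}$ and the number of overestimated arms in it,
$$H(\varepsilon)=\#\{i:\ x_i\in\mathcal B_\varepsilon,\ U_i\ge f(x_i)+\varepsilon/2\}.$$
The next two lemmas are also used for Theorem 2.

**Lemma 2.** *Assume A1, A2 and $\rho\le\varepsilon_r^*$. If*
$$\mathbb EH(\varepsilon)\lesssim\varepsilon^{-2-D_r}\Lambda(\varepsilon)\quad\text{for all }\varepsilon\in[\rho,1],\tag{4}$$
*then $\mathbb ER_T\lesssim\Psi_r\Lambda(\varepsilon_r^*)$.*

*Proof.* Let $O$ be an optimal set of $T$ arms, chosen as a function of the covariates, and let $\hat\tau$ be the smallest mean in $O$. Match $O\setminus P$ with $P\setminus O$ arbitrarily. A matched pair $(i,i')$ with $i\in O$ satisfies $f(x_i)\ge\hat\tau\ge f(x_{i'})$. The regret is the sum of the gaps $\Delta=f(x_i)-f(x_{i'})$. Call a pair *near* if both means are within $2\Delta$ of $\tau$.

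*Near pairs.* Write $\varepsilon^*=\varepsilon_r^*$. By A2 and (1), near pairs with $\Delta\le\varepsilon^*$ contribute at most $\varepsilon^*\min\{T,2QN\varepsilon^*\}\lesssim\Psi_r$ in expectation.

Now consider a near pair with $\Delta\in(\varepsilon,2\varepsilon]$, where $\varepsilon=2^k\varepsilon^*\le1$ and $k\ge0$. Both arms lie in $\mathcal B_\varepsilon$. Arm $i'$ is pulled before arm $i$, so $U_{i'}\ge U_i$. Consequently,
$$U_i\le f(x_i)-\varepsilon/2\qquad\text{or}\qquad U_{i'}\ge f(x_{i'})+\varepsilon/2 .$$
By part 3 of Lemma 1, applied to the arms of $O$ in the band, the expected number of pairs of the first kind is $\lesssim\min\{T,N\varepsilon\}(\rho/\varepsilon)^4$. There are at most $H(\varepsilon)$ pairs of the second kind. Using (1), (4) and $\Lambda(2^k\varepsilon^*)\le(1+k)\Lambda(\varepsilon^*)$, the total expected contribution is
$$\lesssim\Psi_r\sum_{k\ge0}\Big(2^{-2k}+2^{-k(1+D_r)}(1+k)\Lambda(\varepsilon^*)\Big)\lesssim\Psi_r\Lambda(\varepsilon^*).$$

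*Other pairs.* If a pair is not near, then $\tau$ is at distance more than $\Delta$ from $[f(x_{i'}),f(x_i)]$. Hence $\Delta<|\hat\tau-\tau|$. Let $Z=|\#\{k:f(x_k)\ge\tau\}-T|$. If $\tau<\hat\tau$, each such pair contains an arm outside $O$ with mean above $\tau$. If $\tau>\hat\tau$, each contains an arm of $O$ with mean below $\tau$. In either case there are at most $Z$ such pairs. They contribute at most $Z|\hat\tau-\tau|$, and $\mathbb EZ^2\le T$.

It remains to control $\hat\tau$. If two sets $S,S'\subset\mathcal X$ are at distance at least $\delta$, then
$$\mathrm{vol}\big(\mathcal X\setminus(S\cup S')\big)\gtrsim\delta\,\mathrm{vol}(S)\,\mathrm{vol}(S').\tag{5}$$
To see this, change one coordinate at a time to get $\iint|g(x)-g(x')|\,dx\,dx'\le\sqrt d\int|\nabla g|$, and take $g=(1-\mathrm{dist}(\cdot,S)/\delta)_+$.

Let $\beta'=\min\{\beta,1\}$ and $t\in(0,1]$. By A1, points whose values differ by at least $t$ are at distance at least $\delta=ct^{1/\beta'}$. Apply (5) to $\{f\ge\tau+t\}$ and $\{f\le\tau\}$, and then to $\{f\ge\tau\}$ and $\{f\le\tau-t\}$. Since $p\le1/2$ and $\mathrm{vol}\{f=\tau\}=0$, this gives
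$$\mathrm{vol}\{f\ge\tau+t\}\le p(1-c\delta),\qquad \mathrm{vol}\{f>\tau-t\}\ge p(1+c\delta).$$
Chernoff's bound for the numbers of arms in these two sets yields $\mathbb P(|\hat\tau-\tau|\ge t)\le2\exp(-cTt^{2/\beta'})$. Thus $\mathbb E|\hat\tau-\tau|^2\lesssim T^{-\beta'}$, and by the Cauchy–Schwarz inequality,
$$\mathbb E\big[Z|\hat\tau-\tau|\big]\lesssim T^{(1-\beta')/2}.$$
For $\beta\ge1$ the right side equals 1. For $\beta<1$ we have $\Psi_r\ge T^{d/(2\beta+d)}\ge T^{1/(2\beta+1)}\ge T^{(1-\beta)/2}$. In both cases it is at most $\Psi_r$. $\square$

Fix $\varepsilon\in[\rho,1]$. Call a selected group with index $U$ *relevant* if it contains a *witness*, meaning an arm $i$ with $x_i\in\mathcal B_\varepsilon$ and $U\ge f(x_i)+\varepsilon/2$. Relevance is determined at selection. Every arm counted by $H(\varepsilon)$ is pulled while a relevant group is peeled, and peeling at level $j$ uses at most $qm_j$ pulls.

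Let $n_{j,\mathcal C}$ be the number of relevant level-$j$ groups in the cell $\mathcal C$, and write $u_j=\varepsilon/\varepsilon_j$.

**Lemma 3.** *Conditionally on the covariates, $(\mathbb E\,n_{j,\mathcal C}^2)^{1/2}\lesssim e^{-cu_j^2}$. Moreover, for $j\ge1$ and $v>0$, the probability that some relevant level-$j$ group in $\mathcal C$ has index above $\tau+4\varepsilon+v$ is $\lesssim(\varepsilon_j/v)^4$.*

*Proof.* At level 0 there is only one group. Now let $\mathcal C$ be a level-$(j+1)$ cell with parent $\mathcal C^-$. Let $Y\ge1$ be the smallest number such that all relevant level-$j$ groups in $\mathcal C^-$ have error at most $(B-1+Y)\varepsilon_j$. By Lemma 1,
$$\mathbb P(Y>t)\le(1+\mathbb E\,n_{j,\mathcal C^-})\,e^{-4t^2},\qquad t\ge1.\tag{6}$$

Take a relevant level-$(j+1)$ group in $\mathcal C$, with index $U$ and witness $i$. Indices never increase, so $i$ was also a witness at level $j$. Step 3 of the algorithm then gives
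$$\varepsilon/2\le U-f(x_i)\le(2B+Y)\varepsilon_j,$$
and therefore
$$\tau-4\varepsilon\le U\le\tau+4\varepsilon+(2B+Y)\varepsilon_j.\tag{7}$$
Indices at level $j+1$ are multiples of $\varepsilon_j$, and each is selected at most once in $\mathcal C$. The interval in (7) contains at most $8u_j+2B+Y+1$ such multiples. Hence
$$n_{j+1,\mathcal C}\le18(2B+Y)\,\mathbf 1\{2B+Y\ge u_j/2\}.\tag{8}$$

Since $18\int_1^\infty e^{-4t^2}dt<1/2$, (6) and (8) imply
$$\mathbb E\,n_{j+1,\mathcal C}\le18(2B+1)+\tfrac12\big(1+\mathbb E\,n_{j,\mathcal C^-}\big).$$
By induction, these expectations are bounded by a constant. Then (6) shows that $\mathbb P(Y>t)\lesssim e^{-4t^2}$. The first claim follows from (8), and the second from (7) and $\mathbb EY^4\lesssim1$. $\square$

We will also use the estimate
$$\sum_{j\ge0}m_j(1+u_j)\,\varepsilon_j^{-D_r}e^{-cu_j^2}\lesssim\varepsilon^{-2-D_r}\Lambda(\varepsilon).\tag{9}$$
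To verify it, note that
$$\Lambda(\varepsilon_j)\le\Lambda(\varepsilon)\big(1+\log_+(1/u_j)\big).\tag{10}$$
The sum of $(1+u_j)u_j^{2+D_r}(1+\log_+(1/u_j))e^{-cu_j^2}$ along the geometric sequence $(u_j)$ is bounded by a constant, which gives (9).

**Completion of the proof.** Let $\kappa=\min\{\beta,1\}$. On a level-$j$ cell meeting $\mathcal B_\varepsilon$, we have $|f-\tau|\lesssim\varepsilon+h_j^\kappa$. By A2 and $\varepsilon_j\lesssim h_j^\kappa$, the number of such cells is
$$\lesssim(\varepsilon+h_j^\kappa)h_j^{-d}\lesssim(1+u_j)\,\varepsilon_j^{-D_1}.$$
Only these cells contain relevant groups. Since $H(\varepsilon)\le\sum_{j,\mathcal C}qm_jn_{j,\mathcal C}$, Lemma 3 and (9) give (4) with $r=1$. The theorem follows from Lemma 2. $\square$

### A.3 Proof of Theorem 2

For $\beta\le1$ the claim follows from Theorem 1. Let $\beta>1$ and $\kappa=\min\{\beta,2\}$, and fix $\varepsilon\in[\rho,1]$. By Lemma 2, it suffices to prove (4) with $r=2$.

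Let $J+1$ be the first level $j$ at which the expected number of arms in a box is less than $4m_j$. With the convention $\varepsilon_{-1}=2$, this definition gives
$$N\lesssim\varepsilon_J^{-2-d/\beta}\Lambda(\varepsilon_J).\tag{11}$$

**Arms pulled at levels above $J$.** Suppose $J\ge0$. If an arm counted by $H(\varepsilon)$ is pulled at a level above $J$, then its level-$J$ group had error at least $\varepsilon/2-(B+1)\varepsilon_J$. By Lemma 1, for each arm this has conditional probability $\lesssim e^{-cu_J^2}$. The same probability bound is trivial if $J=-1$.

The band contains at most $4QN\varepsilon$ arms in expectation. By (10) and (11), these levels contribute
$$\lesssim N\varepsilon\, e^{-cu_J^2}\lesssim\varepsilon^{-1-d/\beta}\,u_J^{2+d/\beta}e^{-cu_J^2}\Lambda(\varepsilon_J)\lesssim\varepsilon^{-1-d/\beta}\Lambda(\varepsilon)$$
to $\mathbb EH(\varepsilon)$. This is at most $\varepsilon^{-2-D_2}\Lambda(\varepsilon)$ because $\kappa\le\beta$.

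**Flat and steep cells.** Fix $j\le J$. In each level-$j$ cell $\mathcal C$ meeting the band, fix a nonrandom point $x_{\mathcal C}\in\mathcal C\cap\mathcal B_\varepsilon$ and put
$$a_{\mathcal C}=h_j\|\nabla f(x_{\mathcal C})\|_\infty,\qquad a_0=C_3(\varepsilon+h_j^\kappa),$$
where $C_3\ge32$ is a sufficiently large constant. Call $\mathcal C$ *steep* if $a_{\mathcal C}>a_0$, and *flat* otherwise. A first-order Taylor expansion gives $|f-\tau|\lesssim a_{\mathcal C}+a_0$ on $\mathcal C$. Thus A2 implies
$$\#\{\mathcal C:a_{\mathcal C}\le a\}\lesssim a\,h_j^{-d}\qquad\text{for all }a\ge a_0.\tag{12}$$

Let $\mathcal C$ be steep. Choose a coordinate $k$ in which $\nabla f(x_{\mathcal C})$ is largest in absolute value, and let $\mathcal C'=\mathcal C\pm(d+1)h_je_k$, with the sign of that partial derivative.

We claim that $\mathcal C'$ is a cell of $\mathcal X$. Otherwise $x_{\mathcal C}$ is within $O(h_j)$ of $\partial\mathcal X$, and A3 forces $\varepsilon+h_j\ge c$, with $c$ independent of $C_3$. For large $C_3$ this gives $a_0\ge L\ge a_{\mathcal C}$, a contradiction. In particular, steep cells have $j\ge1$.

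For $x\in\mathcal C'$ we have $\nabla f(x_{\mathcal C})\cdot(x-x_{\mathcal C})\ge(d+1)a_{\mathcal C}-d\,a_{\mathcal C}$. Therefore, for large $C_3$,
$$f(x)\ge\tau-4\varepsilon+a_{\mathcal C}-O(h_j^\kappa)\ge\tau+a_{\mathcal C}/2\qquad\text{on }\mathcal C'.\tag{13}$$

**Peeling is rare in steep cells.** If a relevant level-$j$ group in $\mathcal C$ is peeled, then $\mathcal C'$ is not ready at that time. At least one of the following events must then occur.

1. *The group has index above $\tau+a_{\mathcal C}/4$.* Since $4\varepsilon\le a_{\mathcal C}/8$, Lemma 3 bounds the probability that such a group exists by $O((\varepsilon_j/a_{\mathcal C})^4)$.
2. *Some box of $\mathcal C'$ contains fewer than $2m_j$ arms of the pool.* Since $j\le J$, Chernoff's bound gives probability at most $qe^{-m_j/2}\lesssim\varepsilon_j^4\lesssim(\varepsilon_j/a_{\mathcal C})^4$.
3. *In some box of $\mathcal C'$, more than half of the arms satisfy $U_i\le f(x_i)-a_{\mathcal C}/4$.* By part 3 of Lemma 1 and Markov's inequality, this has probability $O((\rho/a_{\mathcal C})^4)$.

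Indeed, if the first two events fail, then more than half of the arms of some box are still unpulled. Their indices are at most that of the selected group, hence at most $\tau+a_{\mathcal C}/4$. By (13), the third event occurs.

Since $\varepsilon_j+\rho\lesssim a_0$, the probability that any relevant level-$j$ group in $\mathcal C$ is peeled is $\lesssim(a_0/a_{\mathcal C})^4$. By the Cauchy–Schwarz inequality and Lemma 3, the expected number of such groups is $\lesssim e^{-cu_j^2}(a_0/a_{\mathcal C})^2$.

**Summation.** Use Lemma 3 directly for the flat cells, and sort the steep cells according to $a_{\mathcal C}\in(2^ka_0,2^{k+1}a_0]$. By (12), the expected number of peeled relevant groups at level $j$ is
$$\lesssim e^{-cu_j^2}\,a_0h_j^{-d}\Big(1+\sum_{k\ge0}2^{k+1}4^{-k}\Big)\lesssim e^{-cu_j^2}(1+u_j)\,\varepsilon_j^{-D_2}.$$
Multiplying by $qm_j$ and applying (9) bounds the contribution of the levels $j\le J$. This proves (4) with $r=2$. $\square$

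### A.4 Proof of Theorem 3

In this proof, constants depend only on $\beta$ and $d$. Write $D=D_r$ and $\varepsilon^*=\varepsilon_r^*$, and let
$$\varepsilon=c_1\varepsilon^*,\qquad h=\varepsilon^{1/\beta}/4,$$
where $c_1\le1$ is a small constant chosen in Step 6. Since $\varepsilon^*\le T^{-1/(3+D)}$, we may assume that $\varepsilon^*$ is as small as needed. We construct functions $F$ with values in $[-2,1]$ and use Bernoulli rewards with mean $f=1/2+F/8\in[1/4,5/8]$.

**Step 1: the base function.** Write $x=(z,w)$ with $z\in[0,1]^r$ and $w\in[0,1]^{d-r}$. We use two disjoint balls $\Omega_1,\Omega_2$ of $[0,1]^r$, with centers $z_1,z_2$.

- For $r=1$, the centers are $0$ and $1$, and the radii are $0.1$ and $0.8$.
- For $r=2$, the centers are $(0.05,0.05)$ and $(0.5,0.5)$, and the radii are $0.04$ and $0.48$.

Let $\Omega_i'$ be the concentric ball with $0.9$ times the radius. Let $\chi_i$ be smooth, $[0,1]$-valued, supported in $\Omega_i$ and equal to 1 on $\Omega_i'$. Put $v_1=1$ and $v_2=\pi$, so that $\{|z-z_i|^r\le t\}$ has measure $v_rt$ as long as it lies in $\Omega_i$. The measure of $\Omega_2'$ exceeds $0.58$.

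If $r=1$ or $d=r$, let $W=0$. Otherwise let $W(w)$ be smooth and $[0,1]$-valued, zero on a cube of measure at least $0.95$, and equal to 1 on the boundary of $[0,1]^{d-2}$.

The function $V(t)=v_r\int(t-W(w))_+\,dw$ vanishes for $t\le0$ and has slope at least $0.95v_r$ for $t>0$. (When $d=r$, read $V(t)=v_rt_+$.) Set $a=V^{-1}(p)+\varepsilon/2$. Since $p\le1/2$, we have $v_ra\le0.56$ for small $\varepsilon$. Define
$$F_0(z,w)=-1-W(w)+\chi_1(z)\big(1-\varepsilon-\varphi(z)\big)+\chi_2(z)\big(1+a-|z-z_2|^r\big),$$
where $\varphi\ge0$ is specified next. We call $\{z\in\Omega_2'\}$ the *reservoir*.

**Step 2: the bumps.** There are two cases.

- If $\beta\le r$, let $\varphi(z)=(|z-z_1|-\varepsilon^{1/r})_+^r$. Since $h\le\varepsilon^{1/r}/4$, the set $\{\varphi=0,\,W=0\}$ contains $K\asymp\varepsilon h^{-d}$ disjoint balls of radius $h$. Denote their centers by $\bar x_k$ and put
$$b_k(x)=8\varepsilon\big(1-|x-\bar x_k|^r/h^r\big)_+^r.$$
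- If $\beta>r$, let $\varphi(z)=|z-z_1|^r$, which is a polynomial on $[0,1]^r$. Choose $K\asymp h^{r-d}$ disjoint balls of radius $h$ in $\{W=0\}$, with centers $w_k$, and put
$$b_k(x)=8\varepsilon\,\chi_1(z)\,\psi\big((w-w_k)/h\big).$$
Here $\psi$ is smooth, $[0,1]$-valued, supported in the unit ball and equal to 1 on the ball of radius $1/2$. If $d=r$, take $K=1$ and $\psi=1$.

In both cases $K\asymp\varepsilon^{-D}$. The sets $\{b_k>0\}$ are disjoint, and $F_0\le-\varepsilon$ on them. Within $\{b_k>0\}$, call $\{F_0+b_k\ge2\varepsilon\}$ the *core* of bump $k$, and $\{F_0+b_k>\varepsilon\}$ its *top*. Both have volume $\asymp h^d$ in the first case and $\asymp\varepsilon h^{d-r}$ in the second. In either case this is $\asymp\varepsilon/K$.

For $\omega\subset\{1,\dots,K\}$, let $F_\omega=F_0+\sum_{k\in\omega}b_k$.

**Step 3: membership in $\mathcal F_r$.** If $\beta\le r$, the base function and the unscaled bump profile have uniformly Lipschitz derivatives of order $r-1$. If $\beta>r$, they are smooth with uniform bounds. The bumps have disjoint supports, width $h$ and height $\asymp h^\beta$. Hence A1 holds for large $L$.

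For A2, note that $F_\omega\le-c_0$ whenever $z\notin\Omega_1'\cup\Omega_2'$, for a constant $c_0>0$. We claim that
$$\mathrm{vol}\{|F_\omega-\theta|\le t\}\lesssim t\qquad\text{for all }\theta\ge0,\ t>0.\tag{14}$$
It suffices to consider $t<c_0$, so only $z\in\Omega_1'\cup\Omega_2'$ matters.

For fixed $w$, the function $F_\omega$ on $\Omega_2'$ is a constant minus $|z-z_2|^r$. This region contributes at most $2v_rt$. The same argument applies to $\Omega_1'$ when $\beta>r$.

Now consider $\Omega_1'$ when $\beta\le r$. For $t>\varepsilon/2$, the set lies in $\{\varphi\le t+7\varepsilon\}$, which has volume $\lesssim t$. For $t\le\varepsilon/2$, only points with some $b_k\ge\varepsilon/2$ contribute. The volume of $\{b_k\ge8\varepsilon y\}$ is a constant times $h^d(1-y^{1/r})_+^{d/r}$, and the last factor is Lipschitz in $y\ge1/16$ because $d\ge r$. The contribution is thus $\lesssim Kh^dt/\varepsilon\lesssim t$. This proves (14).

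Within the reservoir,
$$\mathrm{vol}\{F_\omega\ge0\}=V(a)\ge p+0.47\varepsilon,\qquad \mathrm{vol}\{F_\omega>\varepsilon\}=V(a-\varepsilon)\le(p-0.47\varepsilon)_+ .\tag{15}$$
By (14) and (15), there is a $\theta\ge0$ such that $\{F_\omega\ge\theta\}$ has volume $p$ in $\mathcal X$, and A2 holds for large $Q$. If $r=2$, then $F_\omega\le-1/2$ on $\partial\mathcal X$, so A3 holds too.

**Step 4: a typical pool.** Let $\mu=N\varepsilon/K$ and $T'=\min\{T,N\varepsilon/4\}$. For suitable constants $c_2\le1\le C_4$, the following hold together with probability at least $1/2$.

- (a) Every core contains at least $c_2\mu$ arms, and every top at most $C_4\mu$ arms.
- (b) The reservoir contains at least $T$ arms with $F_0\ge0$.
- (c) The reservoir contains at most $T-T'$ arms with $F_0>\varepsilon$.

For (a), use Chernoff's bound and a union bound. By (1), $\mu\gtrsim c_1^{1+D}(\varepsilon^*)^{-2}$, which dominates $\log(2K)$ for large $T$. For (b) and (c), use (15) and Chebyshev's inequality, noting that $N\varepsilon^2\ge c_1^2N^{1/3}$ is large. If $p\le0.47\varepsilon$, the count in (c) is zero almost surely.

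From now on, fix a pool satisfying (a)–(c).

**Step 5: reduction to blocks.** Let
$$M=\max\Big\{1,\Big\lfloor\frac{T'}{C_4\mu}\Big\rfloor\Big\},\qquad s=\big\lfloor\min\{c_2\mu,T'\}\big\rfloor .$$
Then $M\le K$, $s\ge1$ and $T'\lesssim Ms\le T'$. Form $M$ disjoint blocks of $\lfloor K/M\rfloor$ bumps each.

Draw $\omega$ independently across blocks. With probability $1/2$ a block is *empty* and contributes no bump. Otherwise it is *active* and contributes one of its bumps, chosen uniformly. Let $t_l$ be the number of pulls in the union of the sets $\{b_k>0\}$ over all bumps of block $l$. Define
$$I_0=\sum_{l\text{ empty}}t_l,\qquad I_1=\sum_{l\text{ active}}(s-t_l)_+ .$$

Pulls in empty blocks have $F_\omega\le-\varepsilon$. By (b), they can all be exchanged for distinct unpulled arms with $F_\omega\ge0$. Thus $R_T\ge\varepsilon I_0/8$.

Next suppose $I_1>0$. By (a), we can mark $(s-t_l)_+$ unpulled arms in the core of the chosen bump of each active block $l$. The marked arms, together with the pulled arms in the tops of the chosen bumps, number at most $T'$. For $M\ge2$ this holds because they all lie in those tops and $MC_4\mu\le T'$. For $M=1$ their number is at most $(s-t_1)+t_1\le T'$.

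Every arm with $F_\omega>\varepsilon$ lies in the reservoir or in the top of a chosen bump. By (c), at most $(T-T')+(T'-I_1)$ pulled arms have $F_\omega>\varepsilon$. So at least $I_1$ pulled arms have $F_\omega\le\varepsilon$. Exchanging them for the marked arms, which have $F_\omega\ge2\varepsilon$, gives $R_T\ge\varepsilon I_1/8$. Altogether,
$$R_T\ge\frac{\varepsilon}{16}(I_0+I_1).\tag{16}$$

**Step 6: testing within a block.** Fix a block $l$ and condition on the states of the other blocks. Stop the interaction at the $\lceil s/2\rceil$th pull in block $l$, or after $T$ pulls if that comes first. Let $\mathbb P_0$ be the law of the stopped history when the block is empty, and $\mathbb P_k$ its law when bump $k$ is chosen.

The reward means under these laws differ only on $\{b_k>0\}$, and there by at most $\varepsilon$. They lie in $[1/4,5/8]$, so each pull in that set contributes at most $6\varepsilon^2$ to the Kullback–Leibler divergence. The sets are disjoint. The chain rule and (1) therefore give
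$$\frac1{\lfloor K/M\rfloor}\sum_{k\text{ in block }l}\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{6\varepsilon^2s}{\lfloor K/M\rfloor}\le\frac{12\varepsilon^2T'}{K}\lesssim\varepsilon^{2+D}(\varepsilon^*)^{-2-D}=c_1^{2+D}.$$
The hidden constant does not depend on $c_1$. Choose $c_1$ so that this average is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_k$ is then at most $1/2$.

The event $E=\{t_l\ge s/2\}$ is determined by the stopped history. Block $l$ contributes at least $s/2$ to $I_0+I_1$ if it is empty and $E$ occurs, or if it is active and $E$ fails. Its expected contribution is at least
$$\frac s4\Big(\mathbb P_0(E)+\frac1{\lfloor K/M\rfloor}\sum_k\mathbb P_k(E^c)\Big)\ge\frac s8 .$$

Summing over blocks in (16) and averaging over the pool and over $\omega$, we obtain
$$\mathbb ER_T\ge\frac{\varepsilon Ms}{256}\gtrsim\varepsilon T'\gtrsim\varepsilon^*\min\{T,N\varepsilon^*\}=\Psi_r .$$
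Some fixed $\omega$ has expected regret at least this average, which proves the theorem. $\square$
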